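# Which Causal Diagrams Narrow the Bounds of Unit Selection?

Claude

*Autonomous unpublished manuscript*

## Abstract

The benefit of treating a population depends on counterfactual response types, so data usually determine only an interval for it. Li and Pearl found three causal structures that narrow this interval. We give a necessary and sufficient graphical condition for a diagram to be able to narrow it. The condition can be checked in linear time. It allows any number of covariates, mediators and side effects, and any pattern of bidirected edges, when the outcome is measured last. It treats the two endpoints separately, and it also decides when stratifying on unconfounded covariates extracts all the information in the diagram. There is no intermediate case: a diagram either never improves a bound on the proportion of compliers, or improves it by at least $1/8$ for some data. We also obtain the exact condition for nonbinary treatments and outcomes.

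## Introduction

A physician, a retailer or an advertiser wants to act on the individuals whose outcome the action would change. Li and Pearl (2019) expressed this goal as a benefit function, which assigns a payoff to each response type. They bounded it with experimental and observational data. Their bounds correspond to those of Tian and Pearl (2000) on the probability of necessity and sufficiency (PNS), and they are tight when nothing else is known.

Further variables and a causal diagram can give narrower bounds. This was shown for probabilities of causation by Kuroki and Cai (2011), Dawid, Musio, and Murtas (2017), and Mueller, Li, and Pearl (2022). Our starting point is the paper of Li and Pearl (2022), who narrowed the bounds of the benefit function using non-descendant covariates, partial mediators and pure mediators. Shu, Lei, and Li (2026) extended these three cases to nonbinary variables, and Xie and Li (2026) combined covariates with mediators. In the other direction, Dawid, Humphreys, and Musio (2019) proved that an unconfounded chain of binary mediators never raises the lower bound.

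For a given diagram and data set, the best bounds solve a polynomial program (Zhang, Tian, and Bareinboim 2022). Bellot (2026) characterized, for a class of diagrams, when such a program reduces to a linear one. None of these results says which diagrams can improve on the closed-form bounds. That question has to be answered before one pays to measure more variables.

Consider a company that tests a drug and may record two blood markers after treatment. Neither marker affects recovery. Each shares a hidden cause with recovery, and the two hidden causes are independent. The markers are neither covariates nor mediators, so none of the three cases applies. We will see that either marker alone is worthless, whatever the data. Together they can reverse the company's decision.

This paper gives a graphical criterion that settles such questions. When it holds, we construct models that attain the known bounds and reproduce the data on every measured variable. When it fails, we construct data on which the diagram does strictly better.

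## Preliminaries

We fix a population, so the population characteristics $c$ are omitted from the notation.

A *causal diagram* $G$ has acyclic directed edges and bidirected edges on the measured variables. Variables joined by a bidirected edge are *siblings*. A set of pairwise siblings is a *clique*.

A model is *compatible* with $G$ if each variable $v$ is a function of its parents and of a set $E_v$ of exogenous variables. The exogenous variables are mutually independent, and $E_u\cap E_v=\emptyset$ for distinct non-siblings $u,v$. Thus any clique may share an exogenous variable. All domains are finite. For exogenous variables this loses no generality (Zhang, Tian, and Bareinboim 2022).

Let $X$ be the treatment and $V$ the other measured variables. The outcome $Y\in V$ is a descendant of $X$. We write $V_x$ for the values under $do(X=x)$, and call this intervention *arm* $x$. The symbol $X$ denotes the treatment that an individual takes naturally.

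The *data* are $P(X,V)$ and $P(V_x)$ for each $x$. A *rival* of a model is any compatible model with the same domains and the same data. By consistency,

$$
\begin{aligned}
P(X=x,V_x=v)&=P(X=x,V=v),\\
P(X\ne x,V_x=v)&=P(V_x=v)-P(X=x,V=v).
\end{aligned}\tag{1}
$$

Unless stated otherwise, $X,Y\in\{0,1\}$. The data are then equivalent to the laws of $(X,V_0)$ and $(X,V_1)$.

Let $(\beta,\gamma,\theta,\delta)$ be the payoffs of a complier, an always-taker, a never-taker and a defier. Li and Pearl (2022) showed that the benefit function is

$$f=W+\sigma\,\mathrm{PNS},\qquad \mathrm{PNS}=P(Y_1=1,Y_0=0),$$

where $\sigma=\beta-\gamma-\theta+\delta$ and $W=(\gamma-\delta)P(Y_1=1)+\delta P(Y_0=1)+\theta P(Y_0=0)$. The data determine $W$. Hence, for $\sigma\neq0$, narrowing the bounds of $f$ is the same as narrowing those of PNS.

Let $Z\subseteq V$ be a set of non-descendants of $X$, and put $p_x(z,a)=P(Y_x=1\mid Z=z,X=a)$. Theorem 1 of Li and Pearl (2022) amounts to $L\le \mathrm{PNS}\le U$, where

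$$
\begin{aligned}
L&=\sum_{z,a}P(z,a)\max\{0,\;p_1(z,a)-p_0(z,a)\},\\
U&=\sum_{z,a}P(z,a)\min\{p_1(z,a),\;1-p_0(z,a)\}.
\end{aligned}\tag{2}
$$

Summing over $a$ and using (1) gives their four-term expressions. Taking $Z=\emptyset$ gives the original Tian–Pearl and Li–Pearl bounds.

Let $L_G$ and $U_G$ be the least and greatest PNS over all rivals. These are the best bounds that the diagram and the data allow. We say that $L$ is *tight for $G$* if $L_G=L$ for every compatible model, whatever the domains of the variables other than $X$ and $Y$. Tightness of $U$ is defined in the same way.

## Tightness Criteria with Causal Diagrams

All proofs are given in the appendix.

### The Block Criterion

Define four sets of variables.

- $K$ consists of $Y$ and the mediators, that is, the intermediate nodes of directed paths from $X$ to $Y$.
- $B$, the *block*, consists of $K$ and all siblings of members of $K$. It may contain $X$.
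- $S=B\setminus\{X\}$.
- $\Pi$ consists of the parents of $K$ outside $K\cup\{X\}$, together with the parents of $X$ if $X\in B$.

**Definition.** The pair $(G,Z)$ satisfies the *block criterion* if the following hold.

- **(C1)** $\Pi\subseteq Z$.
- **(C2)** Any two members of $B$ are siblings, except possibly $X$ and $Y$. If $X\in B$, every sibling of $X$ lies in $B$.
- **(C3)** Every member of $\Pi\cup\{X\}$ is a parent of every member of $S$, except that $X\to Y$ may be absent.

The criterion can be checked in linear time, by two graph searches and by counting edges.

We make two assumptions.

- **(A1)** $Y$ has no children.
- **(A2)** No bidirected edge joins $Z$ to $B$.

Assumption (A1) holds when the outcome is measured last, and Theorem 4 addresses the other diagrams. Assumption (A2) is vacuous for the original bounds, where $Z=\emptyset$. It places no restriction on covariates outside $Z$.

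### Causal Diagram with Binary Treatment and Outcome

**Theorem 1.** *Assume (A1) and (A2).*

*(a) $U$ is tight for $G$ if and only if the block criterion holds and $G$ contains $X\to Y$.*

*(b) $L$ is tight for $G$ if and only if the block criterion holds and at least one of the following is true: $G$ contains $X\to Y$; $G$ contains $X\leftrightarrow Y$; $X\notin B$.*

*Under the condition in (a), every value between $W+\sigma L$ and $W+\sigma U$ is the benefit of some rival.*

So, for any benefit vector with $\sigma\ne0$, a diagram can narrow the bounds exactly when it violates the block criterion or lacks the edge $X\to Y$. The possible improvement does not shrink with the size of the diagram, and it does not depend on zero probabilities.

**Theorem 2.** *Assume (A1) and (A2). If $L$ is not tight for $G$, some compatible model with at most eight values per variable has*

$$L_G\ge L+\tfrac18 .$$

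*For each $\epsilon>0$, all compatible data sufficiently close to its data have $L_G>L+\frac18-\epsilon$. These include strictly positive data. If $U$ is not tight, the same statements hold for the gap $U-U_G$.*

The corresponding endpoint of the benefit function moves by at least $|\sigma|/8$. Subtracting a common treatment cost from the four payoffs leaves $\sigma$ unchanged. Hence, if $\sigma\ne0$, there is a cost at which the diagram determines the sign of the benefit and (2) does not.

### Causal Diagram with Nonbinary Treatment or Outcome

Let $X$ have $n\ge2$ values and $Y$ have $r\ge2$ values. A benefit vector now assigns a payoff to each response type $(Y_x)_x$.

Let $\mathcal F$ be the set of laws of $(Y_x)_x$ that extend to a law of $(Z,X,(Y_x)_x)$ reproducing $P(Z,X,Y)$ and every $P(Z,Y_x)$. Optimizing over $\mathcal F$ gives the best bounds that use $Z$ but no diagram. For probabilities of causation, these are given by the linear program of Xie and Li (2026); Shu and Li (2026) proved sharp closed forms for $Z=\emptyset$.

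**Theorem 3.** *Assume (A1), (A2) and $(n,r)\ne(2,2)$. The following are equivalent.*

1. *For every compatible model, every law in $\mathcal F$ is produced by a rival.*
2. *For every compatible model and every benefit vector, the least and greatest benefit over rivals equal those over $\mathcal F$.*
3. *The block criterion holds, $G$ contains $X\to Y$, and $B$ is a clique.*

The only difference from Theorem 1(a) concerns $X\leftrightarrow Y$. When $X\in B$, this edge can be absent only if both variables are binary.

### Causal Diagram with Descendants of the Outcome

When $Y$ has children, experiments that set $Y$ may carry further information. When it has none, they add nothing to the data.

**Theorem 4.** *Let $X$ and $Y$ be binary, and assume only (A2). The conditions of Theorem 1 remain sufficient. They are also necessary if the data include the distributions under $do(y)$ and $do(x,y)$.*

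With $Z=\emptyset$ and these data, the criterion is therefore exact for every causal diagram.

## Examples

### Two Markers of a Drug

Return to the company in the introduction. Let $A$ and $A'$ be the markers. The diagram is

$$X\to Y,\qquad X\to A,\qquad X\to A',\qquad A\leftrightarrow Y\leftrightarrow A'.$$

If only $A$ is recorded, the block is $\{Y,A\}$ and the criterion holds. By Theorem 1, no data on $A$ can narrow the bounds. The same is true of $A'$. If both are recorded, (C2) fails because the markers are not siblings.

Suppose the trial gives the following proportions.

| Arm and marker | Recovered, marker 1 | Recovered, marker 0 | Not recovered, marker 1 | Not recovered, marker 0 |
|---|---|---|---|---|
| Drug, $A$ | 0.67 | 0.01 | 0.01 | 0.31 |
| No drug, $A'$ | 0.31 | 0.01 | 0.01 | 0.67 |

For the benefit vector $(1,-1,-1,-1)$, the Li–Pearl bounds are $[-0.28,\,0.36]$. Their midpoint favors the drug. The diagram gives

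$$-0.1152\le f\le-0.0352,$$

so the benefit is certainly negative. The calculation is in the appendix.

### Small Diagrams

The table applies Theorem 1. The bounds are stratified on $Z$ where it appears.

| Diagram | $L$ tight | $U$ tight |
|---|---|---|
| $Z\to X\to Y$, $Z\to Y$, with or without $X\leftrightarrow Y$ | yes | yes |
| $Z\to X\to Y$, $X\leftrightarrow Y$ | no | no |
| $X\to M\to Y$, with or without $X\to Y$ | no | no |
| $X\to M\to Y$, $M\leftrightarrow Y$ | yes | no |
| $X\to M\to Y$, $X\leftrightarrow M\leftrightarrow Y$ | no | no |
| $X\to M\to Y$, $X\leftrightarrow M\leftrightarrow Y$, $X\to Y$ | yes | yes |

The first row shows that the covariate bounds of Li and Pearl (2022) cannot be improved for a measured confounder. The second shows that they can be improved for an instrument. The third contains their two mediator diagrams. Their formulas leave $L$ unchanged there, but both diagrams can raise it if the mediator has enough values.

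## Discussion

The criterion tells whether a diagram can help for some data. When it fails, a particular data set may still give no improvement. Restricting the domains can also matter, as the binary chains of Dawid, Humphreys, and Musio (2019) show.

Assumption (A2) covers the common practice of asserting a diagram within each stratum of the covariates. Such an assertion is represented by making $Z$ an unconfounded parent of every other variable. We have not characterized the stratified bounds when $Z$ is confounded with the block.

The extra experiments in Theorem 4 cannot simply be omitted. Add $Y\to A'$ and $A\to A'$ to the marker diagram. Then (C2) still fails. However, $A'$ can now be drawn from its conditional law given $(X,Y,A)$, so the original data never narrow the bounds.

## Conclusion

We gave a necessary and sufficient graphical condition for a causal diagram to narrow the bounds of the benefit function. Under our assumptions, a diagram adds nothing only when the outcome, the mediators and their siblings form one confounded block with common inputs. Every other diagram gives a substantial improvement on some data, even if its auxiliary variables are neither covariates nor mediators.

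## Appendix

### Proof of Theorems

The first lemma uses the cardinality argument of Rosset, Gisin, and Wolfe (2018).

**Lemma 5.** *For fixed domains, $L_G$ and $U_G$ are attained. As functions of compatible data, $L_G-L$ and $U-U_G$ are lower semicontinuous.*

*Proof.* For each variable $v$, the value of $E_v$ selects a function from parent values to values of $v$. The joint law of these response functions determines the data and PNS continuously.

Merge exogenous variables that enter the same measured variables. The joint law is an average over the values of any one exogenous variable. Apply Carathéodory's theorem to each in turn. Each then needs at most as many values as there are tuples of response functions.

The attainable laws therefore form a finite union of continuous images of products of simplices, which is compact. This gives attainment and, by passing to convergent subsequences, lower semicontinuity of $L_G$ and $-U_G$. Finally, $L$ and $U$ are continuous, as one sees by moving $P(z,a)$ inside the braces in (2). ∎

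The next lemma adapts the uncrossing argument of optimal transport. Let $\xi_0,\xi_1$ be finite random variables, let $m_0,m_1$ be functions, and let $y_0,y_1$ be binary functions. Call a coupling of $\xi_0$ and $\xi_1$ *decodable* if, almost surely,

$$m_0(\xi_0)=m_1(\xi_1)\ \Longrightarrow\ y_0(\xi_0)=y_1(\xi_1).$$

In this case $y_i(\xi_i)$ can be computed from $\xi_0$, $\xi_1$ and the message $m_i(\xi_i)$, without knowing $i$. One outputs $y_1(\xi_1)$ if the message equals $m_1(\xi_1)$, and $y_0(\xi_0)$ otherwise.

**Lemma 6.** *If two laws have a decodable coupling, they have one in which at least one of the patterns $(y_0,y_1)=(0,1)$ and $(1,0)$ has probability zero.*

*Proof.* Let $t$ be the smaller of the two probabilities, and suppose $t>0$. Draw $(\xi_0,\xi_1)$ conditionally on the first pattern. Independently, draw $(\xi_0',\xi_1')$ conditionally on the second.

Subtract $t$ times each of these two laws from the coupling. Add $t$ times the law of $(\xi_0,\xi_1')$ and $t$ times the law of $(\xi_0',\xi_1)$. The marginals are unchanged, and one pattern disappears. Every added pair has $y_0=y_1$, so the coupling remains decodable. ∎

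**Lemma 7.** *Suppose the block criterion holds. If $G$ contains $X\to Y$, every value in $[L,U]$ is the PNS of a rival. If $X\notin B$ or $G$ contains $X\leftrightarrow Y$, then $L$ is the PNS of a rival. Neither (A1) nor (A2) is needed.*

*Proof.* Fix a compatible model. Let $\omega$ collect the exogenous variables that enter $K$, together with those that enter $X$ if $X\in B$. Let $\eta$ collect the rest.

By the definition of $B$ and (C2), $\omega$ enters only members of $B$. By (C3), all members of $S$ are descendants of $X$. Hence the non-descendants in $V$ are functions of $\eta$. In particular, so are $Z$ and the value $\pi$ of $\Pi$.

In arm $x$, the members of $K$ are functions of $(x,\pi,\omega)$. Write $y_x(\pi,\omega)$ for the outcome. Write $m_x(\pi,\omega)$ for the values of the mediators that are parents of $Y$.

If $X\in B$, write $X=a(\pi,\omega)$. Otherwise $X$ is a function of $\eta$, and we put $a(\pi,\omega)\equiv0$. By (C1) and the independence of $\omega$ and $\eta$, the probabilities $p_x$ in (2) are the corresponding values of

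$$q_x(\pi,a)=P\big(y_x(\pi,\omega)=1\mid a(\pi,\omega)=a\big).$$

*The new model.* Introduce one new independent exogenous variable, shared by the clique $S$. It is a family $(\omega_x^{\pi,a})_{x,\pi,a}$ in which $\omega_x^{\pi,a}$ has the law of $\omega$ given $a(\pi,\omega)=a$. The coupling within the family is chosen below. If a value of $a$ has probability zero at $\pi$, its entries copy those of the other value.

Variables outside $S$ keep their equations and exogenous variables. If $X\in B$, make $E_X$ available to all siblings of $X$. This is allowed, since they form a clique with $X$. These siblings read $\pi$, so they can compute the natural value $a=X$.

Every member of $S\setminus\{Y\}$ thus knows $(x,\pi,a)$. Let it apply its old equation with $\omega_x^{\pi,a}$ in place of $\omega$.

Suppose that $Y$ can be made to output $y_x(\pi,\omega_x^{\pi,a})$. Then $(X,V_x)$ in the new model equals $(X,V_x)$ in the old model evaluated at $(\omega_x^{\pi,a},\eta)$, where $a=a(\pi,\omega)$. This pair has the law of $(\omega,\eta)$, so the new model is a rival. It remains to choose the coupling and the equation of $Y$. We treat each $\pi$ separately.

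*Case I: $X\to Y$ is present, and $X\notin B$ or $X\leftrightarrow Y$ is present.* Here $Y$ also knows $(x,\pi,a)$, so any coupling can be used. For each $a$, draw the two outcomes from any coupling of their marginals. Then draw each $\omega_x^{\pi,a}$ conditionally on its outcome. This attains every value in $[L,U]$.

*Case II: $X\to Y$ is absent, and $X\notin B$ or $X\leftrightarrow Y$ is present.* Here $Y$ knows $(\pi,a)$ but not $x$. For each $a$, the coupling $\omega_0^{\pi,a}=\omega_1^{\pi,a}$ is decodable, because the old equation of $Y$ does not involve $x$.

Apply Lemma 6, and let $Y$ decode its value from its mediator parents. The probability of a complier given $(\pi,a)$ becomes $\max\{0,q_1(\pi,a)-q_0(\pi,a)\}$. This attains $L$.

*Case III: $X\to Y$ is present, $X\in B$, and $X\leftrightarrow Y$ is absent.* Here $Y$ knows $(x,\pi)$ but not $a$. Conditioning on $a$ changes only the law of the coordinates $E_X$ of $\omega$, and none of these enters $Y$. For each $x$, couple $\omega_x^{\pi,0}$ and $\omega_x^{\pi,1}$ so that all their other coordinates agree. This coupling is decodable, with $a$ as the index.

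Apply Lemma 6 and let $Y$ decode. The two outcomes, for $a=0$ and $a=1$, now have the joint law of

$$\big(\mathbf 1\{T_x\le q_x(\pi,0)\},\ \mathbf 1\{T_x\le q_x(\pi,1)\}\big),$$

where $T_x$ is uniform on $[0,1]$. We may therefore draw $T_x$ first, and then draw $(\omega_x^{\pi,0},\omega_x^{\pi,1})$ conditionally on these two bits.

The coupling of $T_0$ and $T_1$ is free. Taking $T_1=T_0$ attains $L$, and taking $T_1=1-T_0$ attains $U$. A random choice between the two attains every intermediate value. ∎

The constructions for the converse use parities, as in Shpitser and Pearl (2006). They also evaluate an equation at fixed parent values, as in the inequalities of Pearl (1995) and Evans (2012).

**Lemma 8.** *Assume (A1) and (A2). If the condition in Theorem 1(b) fails, some compatible model with at most eight values per variable has $L_G\ge L+1/8$.*

*Proof.* We use the following conventions.

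- The symbols $\alpha,\tau$ denote independent fair bits, and $\oplus$ is addition modulo 2.
- Variables not mentioned are *idle*, meaning equal to 0. If $X$ is not mentioned, it is a private fair bit.
- To *send* $k\in K$, fix a directed path from $k$ to $Y$, and let its intermediate nodes copy their predecessors. To *relay* $k$, let $Y$ copy as well. Relaying $Y$ does nothing.
- In Cases 1–7, each descendant of $X$ in $V\setminus\{Y\}$ carries the treatment value in an extra coordinate, which we suppress. By (A1), every descendant of $X$ has a parent that supplies this value, so its equation may use $x$. Idle variables are still constant within each arm.

Three facts hold in every rival. First, the law of $(X,V_x)$ is the same as in our model, by (1). Second, a variable whose parents are constant in an arm is, in that arm, a function of its own exogenous variables. Third, non-siblings have independent exogenous variables.

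Each case below assumes that the earlier ones do not apply.

**Case 1: a non-descendant $u\in V\setminus Z$ is a parent or sibling of some $k\in K$, or of $X$ when $X\in B$.**

In the first situation, set $u=\alpha$ and $k=\alpha\oplus x$, and relay $k$. Then $Y_x=u\oplus x$.

In the second, choose a sibling $k\in K$ of $X$. Set $u=\alpha$, $X=\alpha\oplus\tau$ and $k=\tau\oplus x$, and relay $k$. Then $Y_x=X\oplus u\oplus x$.

Either way, every rival has $Y_1=1-Y_0$. So $\mathrm{PNS}=1/2$, while $L=0$.

From now on (C1) holds. By (A2), all members of $S$ are descendants of $X$. Let $S'\subseteq S$ consist of $K$ and the siblings of $Y$ other than $X$.

**Case 2: two members $u,v$ of $S'$ are not siblings.**

In arm 1, set $u=\alpha$. Relay it if $u\in K$; otherwise let $Y$ share $\alpha$ and output it. In arm 0, do the same with $v$ and $\tau$.

The parents of $u$ are constant in arm 1, and those of $v$ are constant in arm 0. In every rival, $Y_1$ is therefore a function of $E_u$, and $Y_0$ is a function of $E_v$. They are independent, so $\mathrm{PNS}=1/4$, while $L=0$.

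**Case 3: some $u\in S$ lies outside $S'$.**

Then $u$ is a sibling of a mediator $m$. It is neither a sibling nor a parent of $Y$. Also, $m$ is a sibling of $Y$.

In arm 0, set $u=\alpha$ and $m=\alpha\oplus\tau$, and send $m$. Let $Y=\tau$ if it receives 0, and $Y=0$ otherwise. In arm 1, let $Y$ be a private bit with mean $1/4$. Both outcomes have mean $1/4$, so $L=0$.

In a rival, let $u^*$ and $y^*$ be the outputs of $u$ and $Y$ in arm 0 when their parents have idle values. These are independent functions of $E_u$ and $E_Y$. On the event $m_0=0$ they are the actual values, so

$$P(u^*=i)\,P(y^*=i)\ge\tfrac14\qquad(i=0,1).$$

Multiplying the two inequalities shows that both bits are fair. Moreover, $Y_0=1$ implies $u^*=1$, and $Y_1$ is a function of $E_Y$. Hence

$$\mathrm{PNS}\ge P(Y_1=1,\,u^*=0)=\tfrac18 .$$

From now on $S$ is a clique.

**Case 4: there are $k\in K$, $s\in S\setminus\{Y\}$ and $t$ such that either $t=X$ is a sibling of $k$ but not of $s$, or $t\in Z$ is a parent of $k$ but not of $s$.**

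Let $t$ be a fair bit available to $k$, independent of $\alpha$ and $\tau$. Give $s$ an additional binary coordinate $s'$. In arm 0, set $k=t\oplus\alpha$ and $s'=\alpha$, and relay $k$. In arm 1, set $s'=Y=\tau$. Then $L=0$.

In a rival, $t$ is a function of $E_t$ and is independent of $E_s$. For $t\in Z$ this uses (A2). In arm 0, each parent of $s$ is constant or a copy of $k_0$. So the identity $t=k_0\oplus s'_0$ has the form $t=\phi(k_0)$, where the function $\phi:\{0,1\}\to\{0,1\}$ is determined by $E_s$.

Since $t$ takes both values independently of $\phi$, the function $\phi$ is almost surely a bijection. Thus $Y_0=k_0=t\oplus\phi(0)$, which is fair given $E_s$. But $Y_1=s'_1$ is a function of $E_s$. Hence $\mathrm{PNS}=1/4$.

**Case 5: $X\in B$ has a sibling $w\notin B$.**

Choose a sibling $k\in K$ of $X$. Then $w$ is not a sibling of $k$. By (A2) and (C1), it is not a parent of $k$ either.

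Let $\nu$ be an independent bit with mean $1/4$. Set $w=\nu$, $X=\alpha\oplus\nu$ and $k=\alpha\oplus x$, and relay $k$. Given $X=0$ we have $(p_0,p_1)=(1/4,3/4)$, and given $X=1$ the reverse. So $L=1/4$.

In a rival, $(k_0,k_1)$ is a function of $E_k$. In arm $x$, each parent of $w$ is constant or a copy of $k_x$. The identity $X=k_x\oplus x\oplus w_x$ therefore gives

$$X=\phi_0(k_0)=\phi_1(k_1),$$

where $(\phi_0,\phi_1)$ is determined by $E_w$ and is independent of $(k_0,k_1)$.

Since $k_0$ and $k_1$ are fair, their joint support is the diagonal, the antidiagonal, or all four points. With all four points, $\phi_0(i)=\phi_1(j)$ for all $i,j$ almost surely. Then $X$ is independent of $k_0$, which contradicts $P(X=k_0)=3/4$. The diagonal is impossible because $P(X=k_1)=1/4$. Hence $k_1=1-k_0$ and $\mathrm{PNS}=1/2$.

From now on (C2) holds.

**Case 6: some $z\in\Pi$ is a parent of a mediator $k$ but not of $Y$.**

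Let $z$ be uniform on $\{0,1,2\}$. In arm 0, set $k=z$ if $z<2$, and $k=\tau$ if $z=2$. Send $k$, and let $Y$ add $\tau$ to the bit it receives. In arm 1, set $Y=\tau$. Only the stratum $z=2$ contributes to $L$, and $L=1/6$.

In a rival, $Y_0=\rho(k_0)$, where $\rho$ and $Y_1$ are determined by $E_Y$. They are jointly independent of $z$, by (A2). The stratum $z=2$ shows that at least one of $\rho(0),\rho(1)$ is zero almost surely. The other strata show that each is zero with probability $1/2$. So exactly one is zero, and

$$\mathrm{PNS}=\tfrac13\big[P(Y_1=1,\rho(0)=0)+P(Y_1=1,\rho(1)=0)+P(Y_1=1)\big]=\tfrac13 .$$

**Case 7: some $z\in\Pi$ is a parent of no member of $K$.**

Then $X\in B$ and $z$ is a parent of $X$. Choose a sibling $k\in K$ of $X$. Let $z$ be a private fair bit. Set $X=z\alpha$ and $k=\alpha\oplus x$, and relay $k$. Then $L=1/4$.

In a rival, $(Y_0,Y_1)=(k_0,k_1)$ is a function of $E_k$, so it is independent of $z$ by (A2). On $z=1$ we have $Y_x=X\oplus x$, and the two outcomes differ. They therefore differ almost surely, and $\mathrm{PNS}=1/2$.

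By Cases 4, 6 and 7, every member of $\Pi$ is now a parent of every member of $S$. The last two cases do not use the extra treatment coordinate.

**Case 8: some $s\in S\setminus\{Y\}$ is not a child of $X$.**

Choose a directed path from $X$ to $Y$, passing through $s$ if $s\in K$. Set its first node after $X$ to $\alpha\oplus x$.

If $s\notin K$, let the later nodes copy, and set $s=\alpha$. If $s\in K$, let the later nodes copy, except that $s$ and $Y$ each add $\alpha$. In both situations $Y_x=\alpha\oplus x$, so $L=0$.

Each parent of $s$ is idle or equals $Y_x$ in arm $x$. In a rival, $Y_0=Y_1$ therefore implies $s_0=s_1$. But the data give $s_x=Y_x\oplus x$ in the first situation and $s_x=x$ in the second. So $Y_0\ne Y_1$ almost surely, and $\mathrm{PNS}=1/2$.

The block criterion now holds, and one possibility remains.

**Case 9: $X\in B$, and both $X\to Y$ and $X\leftrightarrow Y$ are absent.**

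Choose a mediator $m$. It is a child of $X$ and a sibling of both $X$ and $Y$. Set $X=\alpha$. Set $m=x\oplus\tau$ if $\alpha=0$, and $m=x$ if $\alpha=1$. Send $m$, and let $Y$ add $\tau$. Then $Y_x=x$ given $X=0$, and $Y_x$ is fair given $X=1$. So $L=1/2$.

In a rival, $Y_x=\rho(m_x)$ with the same function $\rho$ in both arms. This function is determined by $E_Y$ and is independent of $X$. On $X=0$ it takes both values, so it is almost surely a bijection. On $X=1$ we have $m_0\ne m_1$, and hence $Y_0\ne Y_1$. Thus $\mathrm{PNS}=1/2+1/4=3/4$.

In every case the gap is at least $1/8$, and no variable needs more than three bits. ∎

**Lemma 9.** *Assume (A1) and (A2). If the condition in Theorem 1(a) fails, some compatible model with at most eight values per variable has $U_G\le U-1/8$.*

*Proof.* Suppose $X\to Y$ is absent. Let $X$ and $Y$ be private fair bits, and let all other variables be 0. Every rival has $Y_0=Y_1$. So $U_G=0$, while $U=1/2$.

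Suppose $X\to Y$ is present. Then the block criterion fails, and Lemma 8 applies. Complement the output of $Y$ when the treatment is 0. By (A1), this operation is an involution on compatible models that maps rivals to rivals.

The new PNS is $P(Y_1=1)$ minus the old PNS. By (2), the new $U$ is $P(Y_1=1)$ minus the old $L$. So the new gap $U-U_G$ equals the old gap $L_G-L$. ∎

**Proof of Theorem 1.** Lemma 7 gives sufficiency and the final statement. Lemmas 8 and 9 give necessity. ∎

**Proof of Theorem 2.** By Theorem 1, a bound that is not tight falls under Lemma 8 or Lemma 9, which gives the gap $1/8$. Lemma 5 gives the statement about nearby data.

For positivity, let each variable take a uniformly random value with a small probability, using private noise. The resulting data are compatible and strictly positive. They converge to the original data as this probability tends to zero. ∎

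**Proof of Theorem 3.** Statement 1 clearly implies statement 2.

*Statement 3 implies statement 1.* Use the notation of Lemma 7. As in Case I of that lemma, every member of $S$ can know $(x,\pi,a)$. Take a law in $\mathcal F$, and let $Q$ be an extension as in the definition of $\mathcal F$.

Suppose $X\in B$. For each $(\pi,a)$ of positive probability, draw a response type $(\tilde y_x)_x$ from $Q$ given $\Pi=\pi$ and $X=a$. For each $x$, draw $\omega_x^{\pi,a}$ from the law of $\omega$ conditional on

$$\big(\mathbf 1\{a(\pi,\omega)=x\},\ y_x(\pi,\omega)\big)=\big(\mathbf 1\{a=x\},\ \tilde y_x\big).$$

Let the members of $S$ apply their old equations to $\omega_x^{\pi,X}$.

By (1), $Q$ and the old model give the same law to $(\mathbf 1\{X=x\},Y_x)$ given $\pi$. They also give the same law to $X$ given $\pi$. So the conditioning is well defined, and $(\mathbf 1\{X=x\},\omega_x^{\pi,X},\eta)$ has the old law of $(\mathbf 1\{X=x\},\omega,\eta)$. The data are therefore preserved, and the response type has its law under $Q$.

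If $X\notin B$, draw the response type from $Q$ given $\pi$ alone, and condition only on $y_x(\pi,\omega)=\tilde y_x$. The same conclusion follows, because $X$ is a function of $\eta$.

*Statement 2 implies statement 3.* Suppose first that the block criterion fails or $X\to Y$ is absent. Take the binary model of Lemma 9, and let any further arms behave like arm 0.

A rival of this model gives a binary rival: restrict it to arms 0 and 1, and replace outputs of $X$ and $Y$ outside $\{0,1\}$ by 0. So its PNS is at most $U-1/8$. But $\mathcal F$ contains a law with $\mathrm{PNS}=U$, and statement 2 fails.

Otherwise, statement 3 can fail only if $X\in B$ and $X\leftrightarrow Y$ is absent. Choose a mediator $m$. It is a sibling of both $X$ and $Y$, and every member of $K$ reads $x$. We use the conventions of Lemma 8, without the extra coordinate.

In every arm except 0, keep the mediators idle and set $Y=\tau$. In any rival, $Y_1$ is then a function of $E_Y$, and $X$ is independent of $E_Y$.

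If $n\ge3$, let $X$ be uniform on $\{0,1,2\}$, using an exogenous variable shared with $m$. In arm 0, set $m=\mathbf 1\{X=0\}$ and relay it. By (1), every rival has $Y_0=\mathbf 1\{X=0\}$, so $P(Y_0=1,Y_1=1)=1/6$. However, $\mathcal F$ allows $Y_1=\mathbf 1\{X=0\}$ on the event $X\ne1$, which gives $1/3$.

If $n=2$ and $r\ge3$, set $X=\alpha$. In arm 0, send $m=\alpha\oplus\tau$. Let $Y=0$ if it receives 0, and $Y=2-\tau$ if it receives 1. Then $Y_0\ne0$ implies $m_0=1$ and $Y_0=X+1$.

In a rival, let $\rho$ be the output of $Y$ in arm 0 when the path carries 1. It is a function of $E_Y$, so

$$P(Y_0\ne0,\,Y_1=1)\le P(X+1=\rho,\,Y_1=1)\le\tfrac14 .$$

Given either value of $X$, the events $Y_0\ne0$ and $Y_1=1$ each have probability $1/2$. So $\mathcal F$ allows the value $1/2$. Statement 2 fails in both cases. ∎

**Proof of Theorem 4.** Lemma 7 does not use (A1). In its construction, every variable in $V\setminus\{Y\}$ applies its old equation to $(\omega_x^{\pi,a},\eta)$, also when $Y$ is set by intervention. The law of $(X,V_{x,y})$ is therefore preserved. By consistency, so is the distribution under $do(y)$. This proves sufficiency, with or without the extra data.

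For necessity, let $G^-$ be $G$ without the directed edges out of $Y$. The sets $K,B,S,\Pi$ and the conditions of Theorem 1 are the same in both diagrams. Take the model $\mathcal M$ that Lemma 8 or Lemma 9 gives for $G^-$. It is also compatible with $G$.

Let $\mathcal M'$ be compatible with $G$ and agree with $\mathcal M$ on the extended data. Form $\mathcal M''$ from $\mathcal M'$ by letting the children of $Y$ read 0 in place of $Y$. Then $\mathcal M''$ is compatible with $G^-$ and has the same PNS as $\mathcal M'$.

Put $R=V\setminus\{Y\}$. The law of $(X,Y_x,R_x)$ in $\mathcal M''$ is the law of $(X,Y_x,R_{x,y=0})$ in $\mathcal M'$. The extended data determine this law. Indeed, (1) applied under $do(y=0)$ gives $P(X=a,R_{x,y=0}=v)$. Consistency gives

$$P(X=a,Y_x=0,R_{x,y=0}=v)=P(X=a,Y_x=0,R_x=v),$$

and subtraction gives the term with $Y_x=1$.

The same calculation applies to $\mathcal M$, where $R_{x,y=0}=R_x$. So $\mathcal M''$ is a rival of $\mathcal M$ for $G^-$. The gap of $1/8$ therefore holds for $\mathcal M'$ as well. ∎

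### Calculation in the Examples

In the marker example, $X$ is unconfounded, $P(Y_1=1)=0.68$ and $P(Y_0=1)=0.32$. Equation (2) gives $L=0.36$ and $U=0.68$. The benefit vector gives $W=-1$ and $\sigma=2$, so the Li–Pearl bounds are $[-0.28,\,0.36]$.

In every compatible model, $A_1$ is a function of $E_A$ and $A'_0$ is a function of $E_{A'}$. Hence

$$P(A_1=1,A'_0=0)=0.68\times0.68=0.4624 .$$

The union bound gives

$$
\begin{aligned}
\mathrm{PNS}&\le0.4624+P(Y_1=1,A_1=0)+P(Y_0=0,A'_0=1)=0.4824,\\
\mathrm{PNS}&\ge0.4624-P(Y_1=0,A_1=1)-P(Y_0=1,A'_0=0)=0.4424 .
\end{aligned}
$$

Therefore $-0.1152\le f\le-0.0352$.

The table is compatible with the diagram. Let $A$ and $A'$ equal two independent hidden bits with means $0.68$ and $0.32$. Let $Y$ be a noisy copy of the first under treatment and of the second otherwise, with the error rates in the table.
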